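# The exact growth condition for consistency of sieved ML-estimators in general censoring models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Döhler and Rüschendorf (2002) proved Kullback–Leibler consistency of maximum likelihood estimators over nets with $K_n$ nodes and weights bounded by $\beta_n$, under censoring by a general random set. Their theorem needs a continuous positive density and at most logarithmic growth of $\beta_nK_n$. We show that $\beta_nK_n=o(\sqrt n)$ is sufficient, for every density for which the loss is finite. This condition is also necessary, both for the usual neural and radial basis function nets and, over all VC-classes, under the original assumptions. We further obtain an oracle inequality. The main step is an entropy bound for the log-likelihood, proved by changing the underlying measure at every scale.

**Keywords:** censoring model, sieved maximum likelihood estimator, universal consistency, oracle inequality, discrepancy

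## 1 Introduction

Let $T$ be a survival time in $\mathcal T=[0,1]$, let $X$ be a covariate in $\mathcal X=[0,1]^k$, $k\ge1$, and let $Z\subset[0,1]$ be a measurable random set. One observes iid copies $W_1,\dots,W_n$ of $W=(\triangle,Y,X)$, where $(\triangle,Y)=(1,T)$ if $T\notin Z$ and $(\triangle,Y)=(0,Z)$ otherwise. Given $X$, the time $T$ is independent of $Z$ and has a density $f_0(\cdot,X)$. This is the model of Döhler and Rüschendorf (2002). It contains right, left and interval censoring.

A bounded measurable function $\alpha$ on $\mathcal T\times\mathcal X$ defines the conditional density
$$f^\alpha(t,x)=e^{\alpha(t,x)}\Big/\int_0^1e^{\alpha(u,x)}\,du .$$
We put $\alpha_0=\log f_0$, which may be unbounded and may take the value $-\infty$. For an observation $w=(\delta,y,x)$, let $\mu_w$ be the point mass at $(y,x)$ if $\delta=1$, and the uniform distribution on $y\times\{x\}$ if $\delta=0$. In the second case the Lebesgue measure $\lambda(y)$ is a.s. positive. Let $\nu_w$ be the uniform distribution on $\mathcal T\times\{x\}$. Set
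$$\ell_\alpha(w)=\log\mu_w(e^\alpha)-\log\nu_w(e^\alpha),\qquad L_n(\alpha)=\sum_{i=1}^n\ell_\alpha(W_i),\qquad\Lambda(\alpha)=\mathbb E\,\ell_\alpha(W).\tag{1.1}$$
Up to a term free of $\alpha$, $L_n$ is the conditional log-likelihood. Indeed, $e^{\ell_\alpha}$ is the density of the law $P_\alpha$ of $W$ under $f^\alpha$ with respect to its law under the uniform density. The $\Lambda$-distance
$$D(\alpha)=\Lambda(\alpha_0)-\Lambda(\alpha)$$
is the Kullback–Leibler distance between the true law $P$ of $W$ and $P_\alpha$. Our only assumption on the density is
$$\Lambda(\alpha_0)<\infty.\tag{1.2}$$
By the data processing inequality it holds whenever $\mathbb E\log f_0(T,X)<\infty$. If it fails, then $D(\alpha)=\infty$ for every bounded $\alpha$.

Let $\mathcal F_0$ be a VC-class of functions $\mathcal T\times\mathcal X\to[0,1]$ with linear span $\mathcal F$. We call $\mathcal F_0$ *rich* if every continuous function is a uniform limit of elements of $\mathcal F$. Define
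$$\begin{aligned}
\mathcal F(\beta,K)&=\Big\{\sum_{i=1}^Kc_if_i:\ f_i\in\mathcal F_0,\ |c_i|\le\beta\Big\},\\
\mathcal S(B,K)&=\Big\{\sum_{i=1}^Kc_if_i:\ f_i\in\mathcal F_0,\ \sum_i|c_i|\le B\Big\},\qquad \mathcal S(B)=\bigcup_K\mathcal S(B,K).
\end{aligned}$$
Thus $\mathcal F(\beta,K)\subset\mathcal S(\beta K,K)$. Since the maximum of $L_n$ need not be attained, a *sieved ML-estimator* over $\mathcal F_n$ is any $\widehat\alpha_n\in\mathcal F_n$ with
$$L_n(\widehat\alpha_n)\ge\sup_{\alpha\in\mathcal F_n}L_n(\alpha)-n\varepsilon_n,\qquad0\le\varepsilon_n\to0.\tag{1.3}$$
We make the customary assumption that estimators and suprema are measurable.

For $\mathcal F_n=\mathcal F(\beta_n,K_n)$ and continuous $\alpha_0$, Theorem 2.2 of Döhler and Rüschendorf (2002) gives $D(\widehat\alpha_n)\to0$ a.s. provided that
$$\beta_nK_n^2\exp(2\beta_nK_n)=O(n^{1/4}).$$
This forces $\beta_nK_n\le\frac18\log n+O(1)$. We prove that the exact condition is $\beta_nK_n=o(\sqrt n)$, and that continuity of $\alpha_0$ can be replaced by (1.2).

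The closest other result known to us is Theorem 1 of Domingo-Enrich, Bietti, Vanden-Eijnden, and Bruna (2021). Without censoring and without covariates, it bounds the excess Kullback–Leibler loss by $O(B/\sqrt n)$ for nets of total weight $B$. In that case the normalizing constant does not depend on the observation, so the empirical process is linear in $\alpha$. In (1.1) both logarithms are random, which is what causes the exponential factor above.

Rates for sieved ML-estimators in Hellinger distance or a similar bounded loss are available under bracketing conditions. See Wong and Shen (1995), Cohen and Le Pennec (2011), Kaji (2026) and, for missing data, Zou, Hu, Kremling, and Näf (2026). Bilodeau, Foster, and Roy (2023) bound the Kullback–Leibler risk of a smoothed ML-estimator for uncensored data. Lang, Liu, and Qin (2026) treat conditional exponential tilts with a fixed uniform bound on the sieve. Particular censoring schemes are studied by Kooperberg, Stone, and Truong (1995) and Wu and Zhou (2026). We know of no earlier result that determines the admissible growth of the sieve in the present model.

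Section 2 contains the main result (Theorem 2.3) and the oracle inequality (Theorem 2.4). Their upper bounds follow from a relative maximal inequality proved in section 3. Section 4 gives the counterexamples. Two quoted results are collected in the appendix.

Throughout, $d\ge2$ is an integer bounding the size of the sets shattered by the subgraphs of $\mathcal F_0$, and $\gamma$ is fixed with
$$2d/(d+1)<\gamma<2.$$
The letter $C$ denotes constants depending only on $d$ and $\gamma$. We write $P_n$ for the empirical measure of $W_1,\dots,W_n$.

## 2 The exact condition for Λ-consistency

Put $r_\alpha=\ell_{\alpha_0}-\ell_\alpha$, so that $D(\alpha)=Pr_\alpha$. Let $\psi(r)=r^2/2$ for $|r|\le1$ and $\psi(r)=|r|-1/2$ otherwise. We begin with some properties of the $\Lambda$-distance.

**Lemma 2.1** *Assume (1.2), and let $\alpha,\alpha'$ be bounded.*

*a) $|\ell_\alpha-\ell_{\alpha'}|\le2\|\alpha-\alpha'\|_\infty$. If $\alpha\in\mathcal S(B)$, then $|\ell_\alpha|\le B$ and $e^{-B}\le f^\alpha\le e^B$.*

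*b) $P\psi(r_\alpha)\le3D(\alpha)$.*

*c) If $\mathcal F_0$ is rich, then $\inf_{\alpha\in\mathcal F}D(\alpha)=0$.*

**Proof:** Part a) follows from the definitions, since $\sup\alpha-\inf\alpha\le B$ for $\alpha\in\mathcal S(B)$.

Comparing second derivatives gives $\psi(r)\le3(r+e^{-r}-1)$. Since $Pe^{-r_\alpha}\le1$, this proves b).

For c) let $g=\min(f_0,M)+\varepsilon$. Then $\nu_w(g)\le1+\varepsilon$, and $\varepsilon\le\mu_w(g)\uparrow\mu_w(f_0)+\varepsilon$ as $M\uparrow\infty$. By monotone convergence, $\limsup_M D(\log g)\le\log(1+\varepsilon)$. So $D$ has infimum zero over the bounded measurable functions.

Each such $\alpha$ is the $\lambda\otimes P^X$-a.e. limit of uniformly bounded continuous functions $\alpha_j$. The law of $(T,X)$ is dominated by $\lambda\otimes P^X$. Hence $\ell_{\alpha_j}(W)\to\ell_\alpha(W)$ a.s. and boundedly, and $D(\alpha_j)\to D(\alpha)$. Richness and a) complete the proof. □

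One of the converse statements concerns the following classes.

**Definition 2.2** *$\mathcal F_0$ is* localizing *if there are $x_0\in\mathcal X$, $V\ge1$ and $\theta\in(0,1]$ with the following properties.*

*(i) For each $f\in\mathcal F_0$, the total variation of $f(\cdot,x_0)$ is at most $V$.*

*(ii) For each interval $I\subset[0,1]$ of positive length there are $g\in\mathcal F(1,2)$ and $y\in\mathbb R$ such that $g(\cdot,x_0)\le y$ outside $I$, and $g(\cdot,x_0)\ge y+\theta$ on a subset of $I$ of measure at least $\theta\lambda(I)$.*

Neural nets $\mathcal F_0=\{\sigma(a\cdot(t,x)+b):a\in\mathbb R^{k+1},b\in\mathbb R\}$, with $\sigma$ nondecreasing from $0$ to $1$, are VC-classes and are rich (Hornik, Stinchcombe, and White (1989)). They are localizing with $V=1$. For suitable $c$ and $R$, the function $\sigma(u+c)-\sigma(u-c)$ is at least $3/4$ for $|u|\le1$ and at most $1/4$ for $|u|\ge R$, and its translates and dilates give (ii). Gaussian radial basis function nets with free centres and scales are localizing in the same way, with $V=2$.

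**Theorem 2.3 (Exact growth condition.)** *Let $\beta_n\uparrow\infty$, $K_n\uparrow\infty$, $B_n=\beta_nK_n$ and $\mathcal F_n=\mathcal F(\beta_n,K_n)$.*

*a) Suppose that*
$$B_n=o(\sqrt n).\tag{2.1}$$
*Then for every rich VC-class, every distribution of $(T,Z,X)$ in the model satisfying (1.2), and every sieved ML-estimator,*
$$|\Lambda(\widehat\alpha_n)-\Lambda(\alpha_0)|\to0\quad a.s.$$
*This remains true for any sieves $\mathcal F_n\subset\mathcal S(B_n)$ that eventually contain each element of $\mathcal F$. In particular, the number of nodes need not be restricted.*

*b) Suppose that (2.1) fails. Then for every localizing class there are a distribution with bounded density $f_0$ and a constant $c>0$ such that*
$$\limsup_{n\to\infty}\ \mathbb P\big(D(\widehat\alpha_n)\ge c\big)=1\tag{2.2}$$
*for every sieved ML-estimator with $n\varepsilon_n\le e^{-B_n}$. This includes all exact maximizers.*

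*c) Suppose that (2.1) fails, and let $Z=\emptyset$ and $(T,X)$ be uniform. Then there is a rich VC-class of continuous functions for which exact maximizers exist and all of them satisfy (2.2) for some $c>0$.*

**Proof:** a) Enlarging $B_n$ if necessary, we may assume $B_n\to\infty$. Let $m_n=\lceil n/\log^3n\rceil$. By Lemma 3.2, each element of $\mathcal S(B_n)$ lies within uniform distance $CB_nm_n^{-1/\gamma}$ of $\mathcal S(B_n,m_n)$. This distance tends to zero because $1/\gamma>1/2$.

Apply Proposition 3.1 to $\mathcal S(B_n,m_n)$ with $u=2\log n$. By Lemma 2.1 a) and the Borel–Cantelli lemma, a.s.
$$D(\widehat\alpha_n)\le2P_nr_{\widehat\alpha_n}+2(P+P_n)G_{B_n}+o(1),\qquad\text{where }G_B=(|\ell_{\alpha_0}|-3B)_+ .$$
Fix $\alpha\in\mathcal F$ and $B>0$. For large $n$ we have $P_nr_{\widehat\alpha_n}\le P_nr_\alpha+\varepsilon_n$ and $G_{B_n}\le G_B$. The function $\ell_{\alpha_0}$ is $P$-integrable by (1.2), so the strong law of large numbers gives
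$$\limsup_nD(\widehat\alpha_n)\le2D(\alpha)+4PG_B\quad a.s.$$
Now let $B\to\infty$ and use Lemma 2.1 c).

b), c) If (2.1) fails, then $B_n/\sqrt n$ is bounded away from zero on an infinite set $\mathcal N$. Apply Propositions 4.1 and 4.2 to this set. □

By c), condition (2.1) cannot be weakened even under the assumptions of Döhler and Rüschendorf (2002). By b), it is the exact condition for universal consistency of the usual nets. We do not claim necessity when both the net and the censoring mechanism are prescribed.

The same argument gives a finite sample bound.

**Theorem 2.4 (Oracle inequality.)** *Assume (1.2). Let $n\ge2$, $1\le B\le n$ and $\mathcal F_n\subset\mathcal S(B,K)$. Every estimator satisfying (1.3) obeys*
$$\mathbb E\,D(\widehat\alpha_n)\le14\inf_{\alpha\in\mathcal F_n}D(\alpha)+2\varepsilon_n+C\,\frac{B^2+K\log^2n}{n}.\tag{2.3}$$

**Proof:** Fix $\alpha\in\mathcal F_n$. Then $G_B\le(|r_\alpha|-2B)_+\le\psi(r_\alpha)$, so $PG_B\le3D(\alpha)$. Also $P_nr_{\widehat\alpha_n}\le P_nr_\alpha+\varepsilon_n$. Insert this in Proposition 3.1 and integrate the tail bound over $u$. □

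**Remark 2.5** a) For $\mathcal F(\beta_n,K_n)$ with $\beta_n\ge1$ and $\log^2n\le B_n\le\sqrt n$, the last term of (2.3) is $O(B_n^2/n)$. Proposition 4.2 attains this order with zero approximation error.

b) By Pinsker's inequality,
$$\int\!\!\int\mathbb P(t\notin Z\mid X=x)\,|f^\alpha-f_0|(t,x)\,dt\,dP^X(x)\le\sqrt{2D(\alpha)}.$$
So Theorem 2.3 also gives weighted $L^1$-consistency of the densities.

c) Remark 3.5 b) of Döhler and Rüschendorf (2002) raises the question of rates under general censoring. Suppose that $f_0=f^\alpha$ with $\alpha$ in the uniform closure of $\mathcal S(B)$, where $B\ge1$ is fixed. Data processing and Hoeffding's lemma give $D(\alpha')\le\frac12\|\alpha'-\alpha\|_\infty^2$. Take $\mathcal F_n=\mathcal S(B,\lceil n^{\gamma/(2+\gamma)}\rceil)$ and $\varepsilon_n\le1/n$. Then Lemma 3.2 and (2.3) yield $\mathbb E D(\widehat\alpha_n)=O(n^{-2/(2+\gamma)}\log^2n)$, uniformly over all censoring mechanisms. Every exponent below $(d+1)/(2d+1)$ is obtained in this way.

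## 3 A relative maximal inequality for the log-likelihood functional

Instead of a uniform law of large numbers we prove an inequality in which the deviation at $\alpha$ may be a fixed fraction of $D(\alpha)$.

**Proposition 3.1** *Assume (1.2). Let $n\ge2$, $1\le B\le n$, $K\in\mathbb N$, $u\ge0$ and $G_B=(|\ell_{\alpha_0}|-3B)_+$. With probability at least $1-4e^{-u}$, all $\alpha\in\mathcal S(B,K)$ satisfy*
$$D(\alpha)\le2P_nr_\alpha+2(P+P_n)G_B+C\,\frac{B^2+K\log^2n+Bu}{n}.\tag{3.1}$$

We need two lemmas. The first is the halving argument of discrepancy theory. See Matoušek, Welzl, and Wernisch (1993) and, for its use with neural nets, Ma, Siegel, and Xu (2022).

**Lemma 3.2** *For $\alpha\in\mathcal S(B)$ and $m\in\mathbb N$ there is $\alpha'\in\mathcal S(B,m)$ with $\|\alpha-\alpha'\|_\infty\le CBm^{-1/\gamma}$.*

**Proof:** Let $f_1,\dots,f_N\in\mathcal F_0$ with $N$ even. Consider the sets $\{i:y<f_i(z)\}$ for $z\in\mathcal T\times\mathcal X$ and $y\in\mathbb R$. By Lemma 5.1 a), any $p$ of them divide the indices into at most $(p+1)^d$ classes. Since $1-1/\gamma>1/2-1/(2d)$, Lemma 5.2 gives signs $\zeta_i$ whose sum over each of these sets is at most $CN^{1-1/\gamma}$ in absolute value.

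The full index set is one of the sets. We can therefore change some signs so that $\sum_i\zeta_i=0$, at most doubling the bound. Integration over $y\in[0,1]$ gives
$$\Big\|\frac2N\sum_{\zeta_i=1}f_i-\frac1N\sum_{i=1}^Nf_i\Big\|_\infty=\frac1N\Big\|\sum_{i=1}^N\zeta_if_i\Big\|_\infty\le CN^{-1/\gamma}.$$
By iteration, an average of $2^a$ members of $\mathcal F_0$ is within $C2^{-b/\gamma}$ of an average of $2^b$ members, for $b\le a$. Every convex combination is a uniform limit of such averages as $a\to\infty$, so it has the same property.

For $m\ge2$, apply this separately to the terms of $\alpha$ with positive and with negative coefficients, taking $m/4<2^b\le m/2$. For $m=1$ take $\alpha'=0$. □

The second lemma is the key step. Let $H(s)$ be the supremum over $w_1,\dots,w_n$ of the logarithm of the covering number, at radius $s$ in the maximum norm, of
$$\{(\ell_\alpha(w_1),\dots,\ell_\alpha(w_n)):\alpha\in\mathcal S(B,K)\}.$$

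**Lemma 3.3** *For $0<s\le B$ and $m(s)=\min\{K,(B/s)^\gamma\}$,*
$$H(s)\le C\big\{B\,m(s)^{1-1/\gamma}+m(s)\log(2nB/s)\big\}.\tag{3.2}$$

**Proof:** List the measures $\mu_{w_i},\nu_{w_i}$ as $\pi_1,\dots,\pi_{2n}$, and put $\Phi_i(\alpha)=\log\pi_i(e^\alpha)$. It suffices to approximate all $\Phi_i(\alpha)$ within $s/2$.

For bounded $a$ let $\pi_i^a$ be the probability measure with density proportional to $e^a$ with respect to $\pi_i$. If $\|\chi-a\|_\infty\le y$ and $\|\chi'-a\|_\infty\le y$, then
$$|\Phi_i(\chi)-\Phi_i(\chi')|=\big|\log\pi_i^a(e^{\chi-a})-\log\pi_i^a(e^{\chi'-a})\big|\le e^{2y}\,\pi_i^a|\chi-\chi'|.\tag{3.3}$$
Indeed, both integrals are at least $e^{-y}$, and they differ by at most $e^y\pi_i^a|\chi-\chi'|$. For $a=0$ this is a form of Lemma 3.2 of Döhler and Rüschendorf (2002), which goes back to Stone (1991). We shall update $a$ at each scale, so that $y$ is of the order of that scale.

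Put $b_j=B2^{-j}$. Let $J\ge1$ be the first index with $b_J\le s/4$ or $2^{\gamma J}\ge K$. Then $2^J\le8B/s$ and $2^{\gamma J}\le Cm(s)$.

By Lemma 3.2 there are nondecreasing integers $m_j\in[2^{\gamma j},C2^{\gamma j}]$ such that each $\alpha\in\mathcal S(B,K)$ has approximations
$$\alpha^{(0)}=0,\qquad\alpha^{(j)}\in\mathcal S(B,m_j),\qquad\|\alpha-\alpha^{(j)}\|_\infty\le b_j\quad(0\le j\le J).$$
If $2^{\gamma J}\ge K$ we take $\alpha^{(J)}=\alpha$. In either case $\|\alpha-\alpha^{(J)}\|_\infty\le s/4$. The increment $\xi_j=\alpha^{(j)}-\alpha^{(j-1)}$ belongs to
$$\mathcal D_j=\{\xi\in\mathcal S(2B,2m_j):\|\xi\|_\infty\le3b_j\}.$$

For each bounded $a$, fix a net $\mathcal D_j(a)\subset\mathcal D_j$ of $\mathcal D_j$ in $L^1\big(\frac1{2n}\sum_i\pi_i^a\big)$ with radius
$$\rho_j=s\,2^{-j}e^{-8b_j}/(8n).$$
By (5.1), and since $2^j\le8B/s$, it can be chosen with
$$\log|\mathcal D_j(a)|\le C2^{\gamma j}\{b_j+\log(2nB/s)\}.\tag{3.4}$$

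Given $\alpha$, define $a_0=0$ and $a_j=a_{j-1}+\widetilde\xi_j$, where $\widetilde\xi_j\in\mathcal D_j(a_{j-1})$ is within $\rho_j$ of $\xi_j$. Consider
$$\chi_j=a_j+\alpha-\alpha^{(j)}.$$
Both $\chi_j$ and $\chi_{j-1}$ are within uniform distance $4b_j$ of $a_{j-1}$, and $\chi_j-\chi_{j-1}=\widetilde\xi_j-\xi_j$. Hence (3.3) gives
$$|\Phi_i(\chi_j)-\Phi_i(\chi_{j-1})|\le e^{8b_j}\,2n\rho_j=s2^{-j}/4.$$
Since $\chi_0=\alpha$ and $\|\chi_J-a_J\|_\infty\le s/4$, we obtain $|\Phi_i(\alpha)-\Phi_i(a_J)|\le s/2$ for all $i$.

By (3.4) and $\gamma>1$, the logarithm of the number of possible functions $a_J$ is at most $C\{B2^{(\gamma-1)J}+2^{\gamma J}\log(2nB/s)\}$. This proves (3.2). □

**Proof of Proposition 3.1:** We cut $r_\alpha$ into dyadic layers and cover each layer with an accuracy proportional to its height. The argument combines margin covers, as in Bartlett (1998), with offset symmetrization, as in Liang, Rakhlin, and Sridharan (2015).

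Write $[r]_M$ for the truncation of $r$ to $[-M,M]$. Choose $J$ with $4B\le2^J<8B$, and put $\bar r_\alpha=[r_\alpha]_{2^J}$. Then $|r_\alpha-\bar r_\alpha|\le G_B$.

Let $g$ be 1-Lipschitz with $g(0)=0$. We claim that with probability at least $1-2e^{-u}$, for all $\alpha\in\mathcal S(B,K)$,
$$(P-P_n)g(\bar r_\alpha)\le\tfrac1{24}(P+P_n)\psi(\bar r_\alpha)+R,\qquad R=C\,\frac{B^2+K\log^2n+Bu}{n}.\tag{3.5}$$

Define $g_0(r)=g([r]_1)$ and $h_0(r)=[r]_1^2$. For $1\le j\le J$ define
$$g_j(r)=g([r]_{2^j})-g([r]_{2^{j-1}}),\qquad h_j(r)=2^j1_{\{|r|>2^{j-2}\}}.$$
All $g_j$ are 1-Lipschitz. For $j\ge1$, $g_j$ vanishes on $[-2^{j-1},2^{j-1}]$ and $|g_j|\le2^{j-1}$. Further, $g_0^2\le h_0\le2\psi$ and $\sum_{j\ge1}h_j(r)\le8|r|1_{\{|r|>1/2\}}\le32\psi(r)$. Since $h_j(r_\alpha)=h_j(\bar r_\alpha)$, we have
$$\sum_{j=0}^Jg_j(r_\alpha)=g(\bar r_\alpha),\qquad\sum_{j=0}^Jh_j(r_\alpha)\le34\,\psi(\bar r_\alpha).$$
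Put $\eta=1/(24\cdot34)$ and
$$S_j=n\sup_\alpha\big\{(P-P_n)g_j(r_\alpha)-\eta(P+P_n)h_j(r_\alpha)\big\}.$$
For (3.5) it is enough to show $\sum_jS_j\le nR$.

Let $\tau_j=\eta2^{-j}$. Introduce an independent copy of the sample and independent random signs $\zeta_i$. The terms involving $h_j$ are unchanged when an observation is exchanged with its copy. So Jensen's inequality, symmetrization and the Cauchy–Schwarz inequality give
$$\mathbb E e^{\tau_jS_j}\le\mathbb E\exp\Big(2\tau_j\sup_\alpha\sum_{i=1}^n\big\{\zeta_ig_j(r_\alpha(W_i))-\eta h_j(r_\alpha(W_i))\big\}\Big).\tag{3.6}$$

Let $s_0=1/n$ and $s_j=\eta2^{j-2}$ for $1\le j\le J$. All these radii are at most $B$. For $|r-v|\le s_j$ and $\zeta=\pm1$,
$$\zeta g_j(r)-\eta h_j(r)\le\zeta g_j(v)-\tau_jg_j(v)^2+3/n.\tag{3.7}$$
For $j=0$ this holds because $h_0$ is 2-Lipschitz. For $j\ge1$ and $|r|\le2^{j-2}$, we have $g_j(r)=g_j(v)=h_j(r)=0$. In the remaining case, $s_j+\tau_jg_j(v)^2\le\eta2^{j-1}\le\eta h_j(r)$.

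Given the sample, cover the vectors $(r_\alpha(W_i))_{i\le n}$ at radius $s_j$ by at most $e^{H(s_j)}$ vectors. Since $\mathbb E\exp(2\tau\zeta_iy-2\tau^2y^2)\le1$ for real $\tau,y$, (3.6) and (3.7) yield $\mathbb Ee^{\tau_jS_j}\le e^{H(s_j)+6}$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$\sum_{j=0}^JS_j\le\frac1\eta\sum_{j=0}^J2^j\{H(s_j)+6+u+J-j\}\le C\sum_{j=0}^J2^jH(s_j)+CB(1+u).$$

We now insert Lemma 3.3. All logarithms in it are at most $C\log n$, and $H(s_0)\le C(BK^{1-1/\gamma}+K\log n)$. Since $\gamma<2$,
$$\sum_{j=1}^J2^jB\,m(s_j)^{1-1/\gamma}\le CB^\gamma\sum_{j=1}^J2^{(2-\gamma)j}\le CB^2.$$
Since $\gamma>1$, splitting the sum where $s_j$ crosses $BK^{-1/\gamma}$ gives
$$\sum_{j=1}^J2^jm(s_j)\le CBK^{1-1/\gamma}.$$
Finally, $BK^{1-1/\gamma}\log n\le B\sqrt K\log n\le B^2+K\log^2n$. This proves (3.5).

Take $g=-\psi$ in (3.5). This gives $P_n\psi(\bar r_\alpha)\le3P\psi(\bar r_\alpha)+2R$, so by Lemma 2.1 b)
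$$(P+P_n)\psi(\bar r_\alpha)\le12D(\alpha)+2R.$$
Next take $g(r)=r$. On the intersection of the two events,
$$D(\alpha)-P_nr_\alpha\le(P-P_n)\bar r_\alpha+(P+P_n)G_B\le\tfrac12D(\alpha)+2R+(P+P_n)G_B.$$
Rearranging gives (3.1). □

## 4 Necessity of the growth condition

In this section $\beta_n\uparrow\infty$, $K_n\uparrow\infty$, $\mathcal F_n=\mathcal F(\beta_n,K_n)$ and $B_n=\beta_nK_n$. We assume that $B_n/\log n\to\infty$ along an infinite set $\mathcal N$, and put
$$e_n=\min\{B_n^2/n,\ B_n/\sqrt n\}.$$

Both constructions offer the estimator exponentially many narrow peaks, at least one of which is not penalized by the sample. This idea comes from the counterexamples to empirical risk minimization of Shalev-Shwartz, Shamir, Srebro, and Sridharan (2010) and Feldman (2016). The former also use a small additional term to break ties, as we do in the second construction.

We proceed in stages $l=1,2,\dots$. The sample size $n=n_l\in\mathcal N$ is chosen sufficiently large in terms of all earlier stages, and within a stage we write $\beta,K,B$ for $\beta_n,K_n,B_n$.

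**Proposition 4.1** *Let $\mathcal F_0$ be localizing. There are a distribution with $f_0\le4$, a constant $c>0$ and a sequence $n_l\in\mathcal N$ with the following property. With probability tending to one along $n=n_l$, every $\alpha\in\mathcal F_n$ with $L_n(\alpha)\ge\sup_{\mathcal F_n}L_n-e^{-B_n}$ satisfies $D(\alpha)\ge ce_n$.*

**Proof:** Let $X\equiv x_0$, and let $\Pi_\alpha$ be the distribution with density $f^\alpha(\cdot,x_0)$.

For $j\ge1$, divide $(1/2,1]$ into dyadic intervals of length $2^{-j}$. Let $O_j$ be the union of their initial parts of relative length $1/(4j^2)$. Then $\sum_j\lambda(O_j)<1/4$. Let $T$ be uniform on $(1/2,1]\setminus\bigcup_jO_j$.

Put $q=\lceil18V/\theta\rceil$ and $\kappa_1=1/2$. At stage $l$, with $\kappa_l$ given, set
$$b=\frac{\theta B}{18},\qquad m=\Big\lfloor\frac{\min(b,\sqrt n)}{2q}\Big\rfloor,\qquad j=\lceil3B\rceil,\qquad\kappa_{l+1}=\kappa_le^{-2B}.$$
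Divide $(\kappa_l/2,\kappa_l]$ into equal intervals $J_A$, indexed by the $m$-element subsets $A$ of $\{1,\dots,2qm\}$. There are at most $e^b$ of them. Let $I_A$ be the right half of $J_A$, so that $\lambda(I_A)\ge\kappa_le^{-b}/4$. For $1\le a\le2qm$ define
$$Z_{l,a}=[0,\kappa_{l+1}]\ \cup\ \bigcup_{A\ni a}I_A\ \cup\ \big((1/2,1]\setminus O_j\big).$$

Let $Z$ be independent of $T$, with $\mathbb P(Z=Z_{l,a})=1/(4qn_l)$. Stage $l$ then has total probability $m/(2n)\le n^{-1/2}$. We let $n_l$ grow so fast that $\sum_ln_l^{-1/2}\le1$ and $n_l\sum_{l'>l}n_{l'}^{-1/2}\to0$. The remaining probability is assigned to $Z=[0,1]$. Every value of $Z$ carries the whole distribution of $T$, and therefore
$$L_n(\alpha_0)-L_n(\alpha)=-\sum_{i=1}^n\log\Pi_\alpha(Z_i),\qquad D(\alpha)=-\mathbb E\log\Pi_\alpha(Z).\tag{4.1}$$

At sample size $n=n_l$, the number of observations from stage $l$ is binomial with mean $m/2\to\infty$. With probability tending to one it lies between $1$ and $m$, and no later stage occurs. We work on this event.

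Some $A$ contains all observed indices $a$ of stage $l$. The sets of earlier stages contain $[0,\kappa_l]$. Hence $I_A\subset Z_i$ for all $i$. Take $g$ from Definition 2.2 for the interval $I_A$, and put $\alpha'=\beta\lfloor K/2\rfloor g\in\mathcal F_n$. Since $\beta\lfloor K/2\rfloor\ge B/3$,
$$-\log\Pi_{\alpha'}(I_A)\le\frac{\Pi_{\alpha'}(I_A^c)}{\Pi_{\alpha'}(I_A)}\le\frac{e^{-6b}}{\theta\lambda(I_A)}\le\frac{4e^{-5b}}{\theta\kappa_l}.$$
So any $\alpha$ as in the statement satisfies
$$-\sum_{i=1}^n\log\Pi_\alpha(Z_i)\le\frac{4ne^{-5b}}{\theta\kappa_l}+e^{-B}\le e^{-4b}.$$
The set $\Gamma=O_j\cup\bigcup_A(J_A\setminus I_A)$ is disjoint from every $Z_{l,a}$, and one of these sets was observed. It follows that
$$\Pi_\alpha(\Gamma)\le e^{-4b}.\tag{4.2}$$

The total variation of $\alpha(\cdot,x_0)$ is at most $VB$. Call $A$ *exceptional* if the oscillation of this function on $J_A$ exceeds $b$. There are at most $q$ exceptional sets. For every other $A$ we have $\Pi_\alpha(I_A)\le e^b\,\Pi_\alpha(J_A\setminus I_A)$. By (4.2), these other intervals $I_A$ have total mass at most $e^{-3b}$.

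Similarly, the oscillation exceeds $1$ on at most $VB$ of the dyadic intervals of length $2^{-j}$. On these we use $f^\alpha\le e^B$, and we compare each of the others with its part in $O_j$. This gives
$$\Pi_\alpha((1/2,1])\le VBe^B2^{-j}+4ej^2e^{-4b}\le e^{-3b}.$$
Also $\Pi_\alpha([0,\kappa_{l+1}])\le e^{-B}\le e^{-3b}$.

At least $qm$ indices $a$ belong to no exceptional set. For each of them $\Pi_\alpha(Z_{l,a})\le3e^{-3b}\le e^{-b}$. Now (4.1) gives $D(\alpha)\ge mb/(4n)\ge ce_n$. □

In the second construction the covariate takes over the role of the censoring set.

**Proposition 4.2** *Let $Z=\emptyset$ and let $(T,X)$ be uniform on $[0,1]^{k+1}$. There are a rich VC-class $\mathcal F_0$ of Lipschitz functions, a constant $c>0$ and a sequence $n_l\in\mathcal N$ with the following properties. The maximum of $L_n$ over $\mathcal F_n$ is always attained. With probability tending to one along $n=n_l$, every maximizer $\widehat\alpha$ satisfies $D(\widehat\alpha)\ge ce_n$.*

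**Proof:** Let $\phi_1,\phi_2,\dots$ enumerate the functions $1+p$, where $p$ is a monomial in $(t,x)$. They take values in $[1,2]$ and span the polynomials. At stage $l$ put
$$\rho=\rho_l=e^{-4B}/(n^3K),\qquad m=\lfloor\min(B,\sqrt n)/10\rfloor,$$
and require $3n_l^{-1/2}\le\rho_{l-1}$ for $l\ge2$.

A *bump* on an open interval is a Lipschitz function with values in $[0,1]$ that vanishes outside the interval and equals $1$ on a subinterval of relative length $1-n^{-2}$. We use three kinds of bumps.

- Divide $(n^{-1/2},2n^{-1/2})$ into finitely many intervals $J$ of length at most $\rho$, with bumps $w_J(t)$.
- In $(2n^{-1/2},3n^{-1/2})$ choose disjoint intervals $I_A$, $A\subset\{1,\dots,m\}$, of length $e^{-B/4}$, and a further disjoint interval $I_*$ of length $\rho$. Their total length is at most $e^{-B/8}$. Denote their bumps by $u_A(t)$ and $u_*(t)$.
- For the first coordinate of $x$ choose $m$ disjoint intervals of length $1/(4n)$, with bumps $v_1(x),\dots,v_m(x)$. Put $v_A=\sum_{a\in A}v_a$.

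Let $\mathcal H_l$ consist of all functions
$$f_{J,A}(t,x)=w_J(t)+u_A(t)v_A(x)+(1-|A|/m)\,u_*(t),$$
and set $\mathcal F_0=\{0\}\cup\bigcup_l(\mathcal H_l\cup\{\rho_l\phi_l\})$. This class is rich.

To see that it is a VC-class, consider a set of points $(t,x,y)$ shattered by the subgraphs of $\mathcal H=\bigcup_l\mathcal H_l$. All its points have $y\ge0$ and lie below the graph of a single $f_{J,A}$. So each has $t\in J\cup I_A\cup I_*$. Over each of these three intervals the restrictions of the members of $\mathcal H$ are totally ordered, so the set has at most three points. The remaining members of $\mathcal F_0$ are totally ordered, because $\rho_{l+1}\le\rho_l/2$. By Lemma 5.1 a), the subgraphs of $\mathcal F_0$ have at most $42+7<2^6$ traces on any six points.

Every sequence of distinct members of $\mathcal F_0$ tends pointwise to $0$. Thus $\mathcal F_n$ is sequentially compact for bounded pointwise convergence, under which $L_n$ is continuous. So maximizers exist.

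Fix a stage $l$, and call the finitely many functions of earlier stages *old*. We take $n$ larger than their Lipschitz constants. Let $A^*$ be the set of all $a$ with $v_a(X_i)=0$ for every $i$. For $n$ large, the following hold with probability at least $1-1/l$.

1. No $T_i$ lies in $[0,\rho]\cup I_*\cup\bigcup_AI_A$.
2. Each $J$ contains at most one $T_i$, and $w_J(T_i)=1$ for some $J$ and $i$.
3. All $v_a(X_i)$ belong to $\{0,1\}$, and $|A^*|\ge m/2$.
4. $L_n(g)\le B/20$ for every combination $g$ of old functions with total absolute weight at most $B$.

Properties 1 and 2 fail with probability at most $2ne^{-B/8}+n^2\rho+(1-n^{-1/2}/2)^n$. The first part of 3 fails with probability at most $1/n$. The second part follows from Chebyshev's inequality, since the number of observations in the $m$ intervals is binomial with mean $m/4$. For 4, suppose there are $p$ old functions. The combinations have a uniform $1/n$-net of size at most $(3nB)^p$, and $\mathbb Ee^{L_n(g)}=1$. So 4 fails with probability at most $(3nB)^pe^{2-B/20}$, which tends to zero.

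Assume 1–4 and fix a representation of a maximizer $\widehat\alpha$ as an element of $\mathcal F_n$. Let $g$ be the sum of its old terms, and let $B^+$ be the sum of its positive coefficients on members of $\mathcal H_l$. We first show that
$$B^+\ge0.9B.\tag{4.3}$$
With $J$ as in the second part of 2,
$$L_n(\widehat\alpha)\ge L_n(Bf_{J,A^*})\ge B-2n\rho e^B\ge B-1.$$

The terms $\rho_{l'}\phi_{l'}$ with $l'\ge l$ contribute at most $2B\rho\le1/n$ in uniform norm. Members of $\mathcal H_{l'}$ with $l'>l$ vanish for $t>\rho$. Hence, by 1 and 2,
$$\sum_i\widehat\alpha(T_i,X_i)\le\sum_ig(T_i,X_i)+B^++1.$$
Moreover $|\widehat\alpha-g|\le1/n$ for $t$ outside a set of measure at most $(K+1)\rho+e^{-B/8}\le2e^{-B/8}$.

The function $g(\cdot,x)$ is $nB$-Lipschitz, so it stays within $1$ of its maximum on an interval of length $1/(nB)$. Thus $f^g\le enB$, and
$$\int e^{\widehat\alpha(t,x)}dt\ge e^{-1/n}\big(1-2enBe^{-B/8}\big)\int e^{g(t,x)}dt\ge e^{-2/n}\int e^{g(t,x)}dt.$$
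Together with 4 this gives $B-1\le L_n(\widehat\alpha)\le B/20+B^++3$, which proves (4.3).

Next we show that every term $c'f_{J,A}$ of stage $l$ with $c'>0$ has $A=A^*$. Suppose not, and let $\alpha'\in\mathcal F_n$ be obtained by replacing $A$ with $A^*$ in this term. By 1, the values at the sample points do not change. Jensen's inequality therefore gives
$$L_n(\alpha')-L_n(\widehat\alpha)\ge c'\sum_i\int\Big(u_A(t)v_A(X_i)+\frac{|A^*|-|A|}{m}u_*(t)\Big)f^{\alpha'}(t,X_i)\,dt.$$
If $A\subsetneq A^*$, the right side is positive. Otherwise $v_A(X_i)=1$ for some $i$, and the sum is at least $\frac12e^{-B/4}e^{-B}-n\rho e^B>0$. Both cases contradict maximality.

Now let $v_{A^*}(x)=1$. By (4.3), $\widehat\alpha(t,x)\ge0.8B$ wherever $u_{A^*}(t)=1$. Hence
$$\log\int e^{\widehat\alpha(t,x)}dt\ge0.8B-B/4-\log2\ge B/2,\qquad\int\widehat\alpha(t,x)\,dt\le0.1B+2Be^{-B/8}\le B/4.$$
These $x$ have measure at least $m/(16n)$. The integrand below is nonnegative for all $x$, so
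$$D(\widehat\alpha)=\int\Big(\log\int e^{\widehat\alpha(t,x)}dt-\int\widehat\alpha(t,x)\,dt\Big)dx\ge\frac{Bm}{64n}\ge ce_n.\qquad\square$$

## 5 Appendix: Results on VC-classes and discrepancy

The subgraph of $f$ is the set $\{(z,y):y<f(z)\}$. A class of functions is a VC-class if its subgraphs shatter only sets of bounded size. We write $N(\varepsilon,\cdot,\cdot)$ for covering numbers.

**Lemma 5.1** *a) A system of sets that shatters no $d+1$ points has at most $\sum_{i\le d}\binom pi\le(p+1)^d$ traces on any $p$ points.*

*b) For every probability measure $\pi$ and $0<\varepsilon<1$, $N(\varepsilon,\mathcal F_0,L^1(\pi))\le C\varepsilon^{-d}$.*

See van der Vaart and Wellner (1996, Corollary 2.6.3 and Theorem 2.6.7).

Cover each node at radius $\varepsilon/(2B)$, and cover the $\ell^1$-ball of coefficients at radius $\varepsilon/2$ by at most $(1+4B/\varepsilon)^m$ points. This gives
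$$\log N(\varepsilon,\mathcal S(B,m),L^1(\pi))\le Cm\log(2B/\varepsilon),\qquad0<\varepsilon\le B.\tag{5.1}$$
After a change of $C$, the same bound holds for any subclass, with centres in that subclass.

**Lemma 5.2 (Matoušek, Welzl, and Wernisch (1993))** *Let $d\ge2$ and $N\ge2$. Let $\mathcal R$ be a system of subsets of $\{1,\dots,N\}$ such that, for every $p$, any $p$ members divide the points into at most $(p+1)^d$ classes. Then there are signs $\zeta_1,\dots,\zeta_N$ with*
$$\max_{R\in\mathcal R}\Big|\sum_{i\in R}\zeta_i\Big|\le C(d)\,N^{1/2-1/(2d)}\log N.$$
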